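# Exploration alone can make approximate dynamic programming with basis functions converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value iteration with basis functions can diverge, or settle on a wrong answer, even when the basis represents the optimal value function exactly. The usual remedies change the update. We show that it is enough to change the exploration policy. Our policy uses only the current estimate and independent random guesses. Under it, linear Q-learning converges almost surely to the optimal value function along a single trajectory, from every initial estimate and for every discount factor. We assume bounded rewards and features, finite decision sets, an optimal value function in the span of the basis, and two regularity conditions that are automatic in finite communicating problems with a linearly independent basis.

The recursive Bayesian (Kalman) update converges under the same policy if the discount factor is below 1/2, or if its gain is enlarged. If a simulator can be restarted at any state, and ties and near-ties between decisions are rare, a variant of the policy makes the unmodified Bayesian update converge for every discount factor. Weaker guarantees hold under sufficiently small approximation error. All of these guarantees are asymptotic.

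## 1 Introduction

Approximate dynamic programming (ADP) replaces the value function of a large stochastic control problem by a statistical estimate, which it improves while stepping forward through the problem (Bertsekas & Tsitsiklis, 1996; Powell, 2011). Commonly, the estimate is a linear combination of basis functions, and each observation is computed from the estimate itself by a one-step maximization. Under the name of linear Q-learning, this is also a basic algorithm of reinforcement learning. It can diverge even when the optimal value function lies in the span of the basis (Baird, 1995; Tsitsiklis & Van Roy, 1996).

Ryzhov et al. (2015) put a correlated Gaussian belief on the value function and use it to decide where to explore. They study which states their policy visits, but leave consistency open. For basis functions, they regard the convergence difficulties as independent of the choice of policy. We ask whether this is so. Suppose that the basis is right and the update is left as it is. Is there a way of exploring that always leads to the optimal value function?

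Existing convergence theorems restrict the problem or alter the algorithm. They cover averaging architectures (Gordon, 1995), Bayesian lookup tables (Chen & Ryzhov, 2020), fixed policies and optimal stopping (Tsitsiklis & Van Roy, 1997, 1999; Choi & Van Roy, 2006), and sampling distributions that satisfy a strong compatibility condition with the basis (Melo et al., 2008). Other results introduce gradient corrections or target networks (Maei et al., 2010; Chen et al., 2023).

The closest work treats the sampling distribution as a design choice. Kolter (2011) does so for policy evaluation. For control, de Farias & Van Roy (2000) obtain the existence of fixed points, while Meyn (2024) and Liu et al. (2025) show that nearly greedy exploration keeps linear Q-learning bounded. However, Mehta & Meyn (2026) show that such exploration can leave a spurious fixed point even when the basis contains the optimal value function. To our knowledge, no exploration policy was previously known to give convergence for every such basis.

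We establish three main results. 1) A single policy makes linear Q-learning consistent along one trajectory, under the assumptions of Section 3. The same holds for the Bayesian update if its gain factor exceeds $1/(2(1-\gamma))$. 2) With arbitrary restarts and rare ties, a variant makes the exact update of Ryzhov et al. (2015) consistent for every discount factor $\gamma$. 3) In both settings, a sufficiently small approximation error $\varepsilon$ leads to an error of order $\varepsilon$ at the end of all but a fraction $\varepsilon$ of the policy's cycles.

The key idea is to act greedily with respect to a random point on the segment between the current estimate and a guess. The difference between the two Bellman backups then behaves as it does in on-policy evaluation. An accurate guess therefore draws the estimate toward the truth from any distance. A wrong guess does little harm once the estimate is accurate, because the true value function is an equilibrium under every policy.

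Holding a random value function fixed while exploring is an idea we take from Osband et al. (2019). Our final argument resembles the analysis of random switching between flows with a common zero (Benaïm & Strickler, 2019). The wait for an accurate guess can be extremely long, and we give no finite-time bound. Some exponential cost is unavoidable when only the optimal value function is assumed to be linear (Weisz et al., 2021; Wang et al., 2021).

Section 2 describes the model and the policy, and Section 3 analyzes them. Section 4 treats the unmodified Bayesian update. Section 5 gives a problem on which conventional exploration fails.

## 2 Main concepts: model and algorithm

### 2.1 Overview of ADP

In pre-decision state $S$, we choose $x$ from a finite set, collect $C(S,x)$, and move to the post-decision state $S^x$. From post-decision state $z$, the next pre-decision state $S'$ is drawn from a distribution that depends on $z$. The state spaces are arbitrary measurable spaces, and all maps are measurable. For $\gamma\in(0,1)$, the optimal post-decision value function is the bounded solution of
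$$V(z)=\mathbb E\Big[\max_x\, C(S',x)+\gamma V(S'^x)\,\Big|\,z\Big].$$

We approximate $V(z)$ by $\theta^T\phi(z)$ with $\theta\in\mathbb R^d$. Define
$$h(\theta,S)=\max_x\, C(S,x)+\gamma\theta^T\phi(S^x),$$
and let $X(\theta,S)$ be the maximizer, with ties broken by a fixed rule.

At iteration $n$ we are in post-decision state $z^n$, with features $\phi^n=\phi(z^n)$. We observe $S^{n+1}$, calculate
$$\delta^n=h(\theta^n,S^{n+1})-(\theta^n)^T\phi^n,$$
and update $\theta^n$ to $\theta^{n+1}$. The exploration policy then selects $z^{n+1}$.

Ordinary Q-learning is the special case where $z$ is a state-action pair, $S'$ consists of the next state and the reward just received, and $C(S',x)$ is that reward.

### 2.2 Updating the estimate

We consider two updates. The first is that of Q-learning:
$$\theta^{n+1}=\theta^n+\alpha_n\delta^n\phi^n,\qquad \alpha_n=a(n+1)^{-\rho},\quad a>0,\quad 0<\rho\le1. \tag{1}$$
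The second starts from a prior $\mathcal N(\theta^0,\Sigma^0)$ with $\Sigma^0\succ0$, and a noise parameter $\sigma^2>0$:
$$\theta^{n+1}=\theta^n+\kappa\,\frac{\delta^n\,\Sigma^n\phi^n}{\sigma^2+(\phi^n)^T\Sigma^n\phi^n},\qquad
\Sigma^{n+1}=\Sigma^n-\frac{\Sigma^n\phi^n(\phi^n)^T\Sigma^n}{\sigma^2+(\phi^n)^T\Sigma^n\phi^n}. \tag{2}$$
With gain factor $\kappa=1$, this is the Bayesian update (25)–(26) of Ryzhov et al. (2015). We make no assumption that the observations are Gaussian or unbiased.

Both updates have the form
$$\theta^{n+1}=\theta^n+\alpha_n\delta^n(R^{n+1})^{-1}\phi^n.$$
For (1), take $R^n=I$ and adopt the convention $1/\kappa=0$. For (2), the Sherman–Morrison formula gives $\alpha_n=\kappa/(n+1)$, so that $\rho=1$, and
$$R^n=\frac1n\Big(\sigma^2(\Sigma^0)^{-1}+\sum_{i<n}\phi^i(\phi^i)^T\Big).$$
We call $t_n=\sum_{i<n}\alpha_i$ the *clock*.

### 2.3 The segment policy for exploration

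The policy rests on the following identity.

**Lemma 2.1.** *Let $U$ be uniform on $[0,1]$, and let $x=X(\theta+U(w-\theta),S)$. Then*
$$h(\theta,S)-h(w,S)=\gamma\,\mathbb E_U\big[(\theta-w)^T\phi(S^x)\big].$$

**Proof:** The function $u\mapsto h(\theta+u(w-\theta),S)$ is a maximum of finitely many affine functions. Except at finitely many points, its derivative is the slope $\gamma(w-\theta)^T\phi(S^x)$ of any maximizing piece. Integrate over $[0,1]$. □

Representing a difference of maxima by an intermediate policy is a familiar analytical device (see, e.g., Lee & Lim, 2026). Here we actually follow that policy.

Fix $\eta\in(0,1-\gamma^2)$ and let $\bar\gamma=\gamma/\sqrt{1-\eta}<1$. At each iteration, independently with probability $\eta$, we make a *random move*, meaning a uniformly random decision. If a simulator is available, a random move may instead be defined as a restart from a fixed distribution. With probability $1-\eta$ we make a *nominal move*.

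Nominal moves are organized into cycles $k=1,2,\dots$, with cycle $k$ beginning at iteration $n_k$. Draw a guess $w_k\sim\mathcal N(\theta^0,\Sigma^0)$, using any $\Sigma^0\succ0$ in the case of (1). Also draw $L_k$, the absolute value of a standard normal variable. These draws are independent of each other and of everything else. Each cycle has two phases.

1. **Guess phase.** Until the clock has advanced by $L_k\log(e+\|\theta^{n_k}\|)$, the nominal decision is $X(\theta^n+U^n(w_k-\theta^n),S^n)$, with a fresh uniform $U^n$ at every iteration.
2. **Greedy phase.** Until the clock has advanced by a further $k$, the nominal decision is $X(\theta^n,S^n)$.

We call this the *segment policy*. It has no model of the transitions, and it never evaluates its guesses.

## 3 Asymptotic analysis of the segment policy

**Assumption 3.1.** Rewards and features are bounded. We normalize them so that $|C|\le1$ and $\|\phi\|\le1$.

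**Assumption 3.2.** There are $m\ge1$ and $\lambda_0>0$ such that, from any post-decision state, $m$ consecutive random moves visit states $z_1,\dots,z_m$ with $\mathbb E\sum_j\phi(z_j)\phi(z_j)^T\succeq\lambda_0I$.

Define the loss of decision $x$ by
$$\ell(S,x)=\max_y\{C(S,y)+\gamma V(S^y)\}-C(S,x)-\gamma V(S^x).$$

**Assumption 3.3.** As $t\downarrow0$,
$$\omega(t):=\sup_z P\big(0<\ell(S',x)\le t\text{ for some }x\mid z\big)\to0.$$

Assumption 3.3 allows exact ties. It holds in every finite problem, since $\ell$ then takes finitely many values. Assumption 3.2 holds in every finite communicating problem with linearly independent basis functions, since random decisions reach every post-decision state with positive probability.

Fix a vector $\theta^*$ with $\|\theta^*\|\le B$, and let
$$\varepsilon=\sup_z|V(z)-(\theta^*)^T\phi(z)|.$$
We assume $\varepsilon\le1$. Positive constants $K,c$ may change from line to line. They depend only on $\gamma,d,B,m,\lambda_0,\omega$ and the parameters of the algorithm. "Eventually" means for all $n$ beyond an almost surely finite random index.

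We analyze the algorithm in blocks. The block starting at $n$ consists of the $b=\lceil n^{\rho/2}\rceil$ indices $n\le i<n+b$, and $\langle\cdot\rangle$ denotes an average over them. Set
$$\tau=t_{n+b}-t_n,\qquad \zeta_n=b^{-1/6},\qquad f_n=\varepsilon+\zeta_n .$$
Then $\tau$ is of exact order $1/b$, and $b/n=O(\tau)$. Within the block we freeze
$$\Delta=\theta^n-\theta^*,\qquad u_n=\|\Delta\|,\qquad s=1+u_n,$$
and we define
$$p_i=\Delta^T\phi^i,\qquad y_i=h(\theta^n,S^{i+1})-h(\theta^*,S^{i+1}),\qquad \delta_i^*=h(\theta^*,S^{i+1})-(\theta^*)^T\phi^i .$$

Let $\mathcal F_i$ contain all the pairs $(w_k,L_k)$ and the history through $z^i$. Let $\mathcal G_i$ also contain $S^{i+1}$. Bellman's equation gives $|\mathbb E[\delta^*_i\mid\mathcal F_i]|\le2\varepsilon$.

We use the following *averaging principle* for finitely many arrays. Suppose that each block carries at most $b$ martingale differences bounded by $Ks^2$. By the Azuma–Hoeffding inequality, their sum exceeds $Ks^2b^{2/3}$ in absolute value with probability at most $2\exp(-b^{1/3}/2)$. This is summable over $n$, so their average is eventually $O(\zeta_n^2s^2)$. A bounded number of terms at the ends of a block contributes only $O(s^2/b)$.

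**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, there is $\lambda>0$ such that, eventually,*
$$\langle\phi^i(\phi^i)^T\rangle\succeq\lambda I,\qquad \tfrac\lambda2I\preceq R^n\preceq2I,$$
*and throughout the block*
$$\|\theta^i-\theta^n\|\le K\tau s,\qquad \delta^i=\delta_i^*+y_i-p_i+O(\tau s). \tag{3}$$
*Moreover, for any $v$ with $\|v\|\le Ks$, writing $e=\Delta-v$, $e_i=e^T\phi^i$ and $\|e\|_R^2=e^TRe$,*
$$\|\theta^{n+b}-\theta^*-v\|^2_{R^{n+b}}=\|e\|^2_{R^n}+\tau\Big[2\langle e_i\delta^i\rangle+\frac{\langle e_i^2\rangle-\|e\|^2_{R^n}}{\kappa}\Big]+O(\tau^2s^2). \tag{4}$$
*These statements hold whatever the nominal moves are.*

**Proof:** Divide the block into runs of $m$ moves. Each run is entirely random with probability $\eta^m$, so its sum of $\phi\phi^T$ has conditional mean at least $\eta^m\lambda_0I$. Averaging entrywise gives the first claim with $\lambda=\eta^m\lambda_0/(2m)$. All but $o(n)$ of the first $n$ indices can be tiled by such blocks, which gives the bounds on $R^n$.

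We have $|\delta^i|\le K(1+\|\theta^i-\theta^*\|)$, and $h$ is $\gamma$-Lipschitz in $\theta$. Gronwall's inequality therefore gives (3). Note that (3) holds for every continuation of the history once $n$ is large and $R^n\succeq\lambda I/2$, so it can be used inside conditional expectations.

Finally,
$$\theta^{n+b}-\theta^n=\tau(R^n)^{-1}\langle\delta^i\phi^i\rangle+O(\tau^2s),$$
$$R^{n+b}-R^n=\frac\tau\kappa\big(\langle\phi^i(\phi^i)^T\rangle-R^n\big)+O(\tau^2).$$
Expanding the quadratic form gives (4). □

The next result shows that the update contracts toward $\theta^*$, apart from a mismatch term $\xi$. It adapts the on-policy argument of Tsitsiklis & Van Roy (1997). The allowance $\eta<1-\gamma^2$ for random moves also appears in Bertsekas & Yu (2009).

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, eventually every block contained in a phase satisfies*
$$\langle p_i\delta^i\rangle\le-(1-\bar\gamma)\langle p_i^2\rangle+u_n(2\varepsilon+\xi)+K\zeta_n^2s^2. \tag{5}$$
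*In a guess phase with guess $w$, we can take $\xi=2\|w-\theta^*\|$. In a greedy phase with $u_n\le1$, we can take $\xi=2\varepsilon+t\,\omega(t)$, where $t=2(u_n+f_n)$.*

**Proof:** Let $x$ be the nominal decision at $S=S^{i+1}$, and set $q_i=\gamma\,\mathbb E[\Delta^T\phi(S^x)\mid\mathcal G_i]$. This decision is implemented with probability $1-\eta$. By Jensen's inequality, $q_i^2\le\bar\gamma^2\,\mathbb E[p_{i+1}^2\mid\mathcal G_i]$, whence
$$p_iq_i\le\frac{\bar\gamma}2\Big(p_i^2+\mathbb E[p_{i+1}^2\mid\mathcal G_i]\Big).$$
The averaging principle gives $\langle p_iq_i\rangle\le\bar\gamma\langle p_i^2\rangle+K\zeta_n^2s^2$.

By (3), $\delta^i=(q_i-p_i)+\delta_i^*+(y_i-q_i)+O(\tau s)$. Applying the averaging principle to $p_i(\delta_i^*+y_i-q_i)$, we see that it suffices to show
$$\mathbb E\big[|y_i-q_i|\,\big|\,\mathcal F_i\big]\le\xi+K\tau s.$$

In a guess phase, Lemma 2.1 applies exactly to the pair $(\theta^{i+1},w)$. Replacing $\theta^{i+1}$ by $\theta^n$ changes each side of that identity by $O(\tau s)$. Replacing $w$ by $\theta^*$ changes each side by at most $\|w-\theta^*\|$. The two sides have then become $y_i$ and $q_i$, which proves the claim.

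In a greedy phase, $x=X(\theta^{i+1},S)$, so
$$y_i-q_i=-\big[h(\theta^*,S)-C(S,x)-\gamma(\theta^*)^T\phi(S^x)\big]+O(\tau s).$$
The bracket lies between $0$ and $\ell(S,x)+2\varepsilon$. The decision $x$ is greedy for a function within $u_n+\varepsilon+K\tau s\le t/2$ of $V$, so $\ell(S,x)\le t$. Hence $\mathbb E[\ell(S,x)\mid\mathcal F_i]\le t\,\omega(t)$. □

We now impose the condition
$$2(1-\bar\gamma)>1/\kappa. \tag{6}$$
It always holds for (1). For (2), it holds for all small $\eta$ provided that $\kappa>1/(2(1-\gamma))$. In particular, $\kappa=1$ is allowed when $\gamma<1/2$.

**Proposition 3.2.** *Under Assumptions 3.1–3.3 and (6), there are $K\ge1$, $c>0$ and $r_0\in(0,1]$ such that the following holds for all phases that begin late enough. Let $n$ be the start of the phase, let $n'$ be any iteration up to its end, and let $T=t_{n'}-t_n$.*

1. *In either phase, $u_{n'}\le Ke^{KT}(u_n+f_n)$.*
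2. *In a guess phase, $u_{n'}\le Ke^{-cT}u_n+K(\|w-\theta^*\|+f_n)$.*
3. *In a greedy phase with $u_n+f_n\le r_0$, we have $u_{n'}\le Ke^{-cT}u_n+Kf_n$.*

**Proof:** Let $\Psi_n=\|\theta^n-\theta^*\|^2_{R^n}$, which is within constant factors of $u_n^2$. We derive recursions for single blocks and iterate them from the start of the phase. A final incomplete block is handled by (3).

Take $v=0$ in (4). Since $|y_i-p_i|\le2u_n$, averaging $p_i\delta^*_i$ gives
$$\Psi_{n+b}\le(1+K\tau)\Psi_n+K\tau f_n^2.$$
This proves the first statement, for any nominal moves and without using (6).

Combining (4) and (5) gives
$$\Psi_{n+b}\le\Psi_n+\tau\Big[-\Big(2-2\bar\gamma-\frac1\kappa\Big)\langle p_i^2\rangle-\frac{\Psi_n}\kappa+2u_n(2\varepsilon+\xi)+K\zeta_n^2s^2\Big]. \tag{7}$$
We have $\langle p_i^2\rangle\ge\lambda u_n^2$ and $s^2\le2+2u_n^2$. Thus (6) and Young's inequality yield, eventually,
$$\Psi_{n+b}\le(1-c\tau)\Psi_n+K\tau(\xi^2+f_n^2). \tag{8}$$
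Taking $\xi=2\|w-\theta^*\|$ proves the second statement.

In a greedy phase with $u_n+f_n\le r_1$, we have $\xi\le2\varepsilon+2(u_n+f_n)\omega(2r_1)$. By Assumption 3.3, we can choose $r_1\le1$ so small that (8) implies
$$\Psi_{n+b}\le(1-c\tau/2)\Psi_n+K\tau f_n^2 .$$
This gives the third bound for as long as $u+f\le r_1$ at the start of each block. If $r_0$ is a sufficiently small multiple of $r_1$, that bound itself keeps $u+f$ below $r_1$, by induction over blocks. □

Our main result follows from these three properties alone.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold and $V=(\theta^*)^T\phi$. Use the segment policy with update (1), or with update (2) under condition (6). Then $\theta^n\to\theta^*$ almost surely, for every initial estimate.*

**Proof:** For later use, we allow any $\varepsilon\le r_0/(8K)$ until the last step. Here $K,c,r_0$ are fixed at their values in Proposition 3.2. Call a cycle *successful* if its greedy phase begins with $u\le r_0/2$.

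Since $t_{n_k}\ge k(k-1)/2$ and the stepsizes are bounded, $n_k$ grows at least quadratically. Thus $\zeta_{n_k}=O(k^{-\rho/6})$. Put $g_k=k^{-\rho/12}$. By the third property, for large $k$ a successful cycle ends with
$$u_{n_{k+1}}\le K\varepsilon+g_{k+1}. \tag{9}$$

Choose $L_*$ so that $K(x+B)(e+x)^{-cL_*}\le r_0/8$ for all $x\ge0$. Call cycle $k$ *lucky* if
$$L_k\ge L_*\qquad\text{and}\qquad\|w_k-\theta^*\|\le r_0/(8K).$$
These events are independent and have a common probability $\pi>0$. By the second property, every sufficiently late lucky cycle is successful, regardless of the estimate with which it starts. Hence infinitely many cycles are successful.

Now suppose that cycle $k-1$ is successful and $k$ is large. Then $\|\theta^{n_k}\|\le B+1$ by (9). The first property gives a constant $K_1$ such that, throughout the guess phase of cycle $k$,
$$u\le K_1e^{K_1L_k}(\varepsilon+g_k). \tag{10}$$

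Finally, let $\varepsilon=0$. By the Borel–Cantelli lemma, $L_k\le2\sqrt{\log k}$ for all large $k$, so the right-hand side of (10) tends to zero. Every sufficiently late successful cycle is therefore followed by another, and all late cycles are successful. By (10), the error tends to zero during guess phases. By the third property, it also tends to zero during greedy phases. □

**Corollary 3.1.** *In every finite communicating Markov decision process with bounded rewards, for every $\gamma\in(0,1)$ and every linearly independent basis whose span contains $Q^*$, linear Q-learning under the segment policy converges to $Q^*$ almost surely.*

The conclusion degrades gradually when the basis is slightly wrong.

**Theorem 3.2.** *Retain the hypotheses of Theorem 3.1, except that the approximation error is $\varepsilon>0$. There are constants $\varepsilon_0,K_0>0$, depending only on $\gamma,d,B,m,\lambda_0,\omega$ and the parameters of the algorithm, with the following property. If $\varepsilon\le\varepsilon_0$, then almost surely the set of $k$ for which*
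$$\sup_z\big|(\theta^{n_{k+1}})^T\phi(z)-V(z)\big|>K_0\,\varepsilon$$
*has upper density at most $\varepsilon$.*

**Proof:** For large $k$ we have $g_k\le\varepsilon$. By (9), successful cycles then end with error at most $(K+2)\varepsilon$.

Call a cycle *risky* if it is not lucky and $2K_1\varepsilon e^{K_1L_k}>r_0/2$. By (10), a late cycle that is not risky and follows a successful cycle is itself successful. Thus a late cycle can be unsuccessful only if, among the lucky or risky cycles up to and including it, the most recent was risky.

The types of the cycles are i.i.d. If $\pi'$ is the probability of a risky cycle, this event therefore has limiting frequency $\pi'/(\pi+\pi')$. The Gaussian tail bound gives $\pi'\le\exp(-c\log^2(1/\varepsilon))$ for small $\varepsilon$, while $\pi$ is bounded below in terms of the stated parameters. Hence $\pi'/\pi\le\varepsilon$ when $\varepsilon_0$ is small enough. □

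## 4 Extension to the unmodified Bayesian update

Condition (6) excludes $\kappa=1$ when $\gamma\ge1/2$. The obstacle is that the covariance matrix changes as quickly as the estimate does. In offline learning, where the simulator can be restarted, we can overcome this with a different guess phase. Define
$$N(v)=\sup_z|v^T\phi(z)|.$$

**Assumption 4.1.** The simulator can be restarted at any post-decision state. The supremum defining $N$ is attained by a measurable selection, and we have a distribution $\nu$ with $M_\nu:=\mathbb E_\nu\,\phi\phi^T\succeq\lambda_0I$.

**Assumption 4.2.** As $t\downarrow0$,
$$\bar\omega(t):=\sup_zP\big(\text{two or more decisions have }\ell(S',x)\le t\mid z\big)\to0.$$

In a finite problem, Assumption 4.2 says that optimal decisions are unique. It implies Assumption 3.3, because $\omega\le\bar\omega$.

The *offline policy* uses the same cycles and the same greedy phases as before. It takes $\eta=(1-\gamma)^2/800$, and its random moves are restarts from $\nu$. In a guess phase, its nominal move is to restart where the estimate and the guess disagree most:
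$$z^n\in\arg\max_z\,|(\theta^n-w_k)^T\phi(z)|.$$

**Proposition 4.1.** *Under Assumptions 3.1, 4.1 and 4.2, the three conclusions of Proposition 3.2 hold for the offline policy and update (2) with $\kappa=1$, for every $\gamma\in(0,1)$. The constants may now depend on $\bar\omega$.*

**Proof:** Assumption 3.2 holds with $m=1$, so Lemma 3.1 applies. The first conclusion was proved for arbitrary nominal moves.

*Second conclusion.* Write $R=R^n$. The proof of Lemma 3.1 shows that eventually $R\succeq\eta M_\nu/3$. The formula for $R^n$ shows that eventually $\|v\|_R\le2N(v)$ for all $v$. Also, $N$ is a norm, and $N(v)\le H\|v\|_R$ with $H^2=3/(\eta\lambda_0)$.

Set $\Gamma=2H^2/(1-\gamma)$ and define
$$\Phi_n=\min_v\ \big\{N(v)^2+\Gamma\|\Delta-v\|_R^2\big\}.$$
This is a smoothed maximum norm, as used for tabular methods by Chen et al. (2020), but in the moving metric $R$.

Suppose that $\Delta\ne0$; the case $\Delta=0$ of the recursion below is immediate from (4). Let $v\neq0$ be the minimizer, and put
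$$e=\Delta-v,\qquad D=\|e\|_R,\qquad \bar N=N(\Delta),\qquad G=\bar N-N(v).$$
Optimality gives $\Gamma Re=N(v)g$, where $g$ is a subgradient of $N$ at $v$. Multiplying by $e$ and by $v$, respectively, yields
$$\Gamma D^2\le N(v)G,\qquad \Gamma D\ge N(v)/2.$$
Since $G\le N(e)\le HD$, the first inequality gives $\Gamma D\le HN(v)$, and hence $N(e)\le N(v)$. It follows that $N(v)\le\bar N\le2N(v)$, and that
$$\frac{\bar N^2}4\le\Phi_n\le\bar N^2,\qquad G\ge\frac D2,\qquad \Gamma G\ge\frac{\bar N}8,\qquad H^2D^2\le\frac{1-\gamma}2\,G\bar N. \tag{11}$$

Let $r=\|w-\theta^*\|+K\tau s$. At a state reached by a nominal move, $|p_i|\ge\bar N-2r$. Moreover, $|y_i|\le\gamma\bar N$ at every state. If $\varsigma$ is the sign of $p_i$, then at a nominal state
$$\varsigma e_i+2r\ge G,\qquad \varsigma(p_i-y_i)+2r\ge(1-\gamma)\bar N .$$
We multiply these inequalities and use $|e_i|\le\bar N$ and $|p_i-y_i|\le2\bar N$ to obtain
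$$e_i(y_i-p_i)\le-(1-\gamma)G\bar N+6r\bar N+4r^2.$$

At a state reached by a random move, $e_i(y_i-p_i)\le2\bar N|e_i|$. The conditional mean contribution of such moves is at most
$$2\bar N\eta\sqrt{e^TM_\nu e}\le2\sqrt{3\eta}\,\bar ND\le\frac{1-\gamma}4\,G\bar N,$$
by (11) and the choice of $\eta$. Since $1-\eta\ge3/4$, equation (3) and the averaging principle give
$$\langle e_i\delta^i\rangle\le-\frac{1-\gamma}2\,G\bar N+K\big(\bar N(r+\varepsilon)+r^2+\zeta_n^2s^2\big).$$

We bound $\Phi_{n+b}$ by reusing the same $v$ and applying (4). Since $\langle e_i^2\rangle\le H^2D^2$, the bounds in (11) yield
$$\Phi_{n+b}\le\Phi_n-\tau\,\frac{1-\gamma}{16}\,\bar N^2+K\tau\big(\bar N(r+\varepsilon)+r^2+\zeta_n^2s^2\big).$$
Because $\Phi_n$ is within constant factors of $u_n^2$, we eventually have
$$\Phi_{n+b}\le(1-c\tau)\Phi_n+K\tau\big(\|w-\theta^*\|^2+f_n^2\big).$$
Iterating proves the second conclusion.

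*Third conclusion.* Consider the Markov chain that restarts from $\nu$ with probability $\eta$ and otherwise takes an optimal decision. Let $M^*\succeq\eta M_\nu$ be its stationary mean of $\phi\phi^T$.

Take a greedy block that starts with $u_n+f_n\le r_1$. Each nominal decision has loss at most $2r_1$, so it differs from the optimal decision with conditional probability at most $\bar\omega(2r_1)$. Coupling the two chains for $J$ steps gives
$$\big\|\mathbb E[\phi^{i+J}(\phi^{i+J})^T\mid\mathcal F_i]-M^*\big\|\le2(1-\eta)^J+2J\bar\omega(2r_1).$$
Apply the averaging principle separately to each residue class of $i$ modulo $J$. Let $\chi=(1-\bar\gamma)/8$. Choosing first $J$ large and then $r_1$ small, we find that such blocks eventually satisfy
$$(1-\chi)M^*\preceq\langle\phi^i(\phi^i)^T\rangle\preceq(1+\chi)M^*.$$

After the phase has lasted a clock time $T_0=1+\log(1/\chi)$, at least a fraction $1-\chi$ of all observations come from this phase. From then on, $R^n\succeq(1-\chi)^2M^*$, so $\langle p_i^2\rangle\le(1+4\chi)\Psi_n$.

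Inequality (7) remains valid in greedy phases, and its first two terms in brackets now satisfy
$$(2\bar\gamma-1)\langle p_i^2\rangle-\Psi_n\le-(1-\bar\gamma)\Psi_n .$$
This restores (8). Before time $T_0$, the first conclusion limits the growth of $u+f$ to a constant factor. We finish as in Proposition 3.2, decreasing $r_1$ if necessary and taking $r_0$ small enough that $u+f\le r_1$ persists. □

**Theorem 4.1.** *Under Assumptions 3.1, 4.1 and 4.2, use the offline policy with the unmodified Bayesian update, for any $\gamma\in(0,1)$, any prior with $\Sigma^0\succ0$, and any $\sigma^2>0$. If $V=(\theta^*)^T\phi$, then $\theta^n\to\theta^*$ almost surely. Otherwise, the conclusion of Theorem 3.2 holds, with constants that may also depend on $\bar\omega$.*

**Proof:** The proofs of Theorems 3.1 and 3.2 use only the cycle structure and the three properties supplied by Proposition 4.1. □

## 5 An example

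The following problem shows that random and greedy moves alone do not suffice.

Fix $\gamma$ and an integer $A\ge24/\gamma^2$. There are post-decision states $z_0,\dots,z_A$ and a single basis function, with
$$\phi(z_0)=\gamma/2,\qquad \phi(z_1)=1,\qquad \phi(z_j)=0\ \text{ for }j\ge2.$$
After $z_0$, we choose one of $z_1,\dots,z_A$. The reward is $0$ for $z_1$ and $-1$ for the others. From there we return to $z_0$ with reward $0$. Then $V=0$, and Theorem 3.1 applies with $\theta^*=0$. Whenever $\theta<-1/\gamma$, the optimal choice $z_1$ has the strictly lowest estimated value.

**Proposition 5.1.** *Start (1) at $z_0$ with $\theta^0=-2/\gamma$ and sufficiently small $a$. Consider any policy that selects $z_1$ with conditional probability at most $1/A$ whenever its estimated value is strictly lowest. With probability at least $1/2$, $\theta^n<-1/\gamma$ for all $n$.*

This class of policies includes epsilon-greedy and Boltzmann exploration with arbitrary schedules.

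**Proof:** Let $I=[-3/(2\gamma),-5/(4\gamma)]$. If $\theta^{2j}\in I$, the update at $z_0$ changes $\theta$ by at most $-\alpha_{2j}\gamma/8$. The next update is nonzero with probability at most $1/A$, and it raises $\theta$ by at most $\alpha_{2j}(3/(2\gamma)+O(a))$. Thus, for small $a$,
$$\theta^{2j+2}-\theta^{2j}=\alpha_{2j}F_j,$$
where $F_j$ is bounded and has conditional mean at most $-\gamma/32$.

Consequently, for a small constant $c$ and any fixed $k$, the process $\exp(c\,\theta^{2j}/\alpha_{2k})$, $j\ge k$, is a supermartingale while $\theta^{2j}$ remains in $I$.

For small $a$, any entry into $I$ from below lands below $-11/(8\gamma)$. An excursion that enters at time $2k$ therefore leaves through the top of $I$ with probability at most $\exp(-c/(8\gamma\alpha_{2k}))$. These probabilities sum to less than $1/2$ when $a$ is small. If no excursion leaves through the top, the intermediate iterates also stay below $-1/\gamma$. □

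## 6 Conclusion

When the basis contains the optimal value function, and under the regularity conditions above, a suitable exploration policy removes both divergence and spurious fixed points. For Q-learning, this can be done along a single trajectory. For the exact Bayesian update, it can be done along a single trajectory when $\gamma<1/2$, and with restarts and rare ties for every $\gamma$.

Several questions remain open. We do not know whether the exact Bayesian update can always be made to converge without restarts when $\gamma\ge1/2$. Our guesses are blind, so the waiting time may be enormous, and the threshold $\varepsilon_0$ may be very small. We also make no claim about the knowledge gradient policy. The second property in Proposition 3.2 holds for any guess, however, so a better source of guesses can be used with the same update.
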